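# Uniqueness of multi-set low-rank factorizations with rank-deficient mixing matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The uniqueness theorem of Sørensen and Sidiropoulos for multi-set factorizations with shared and unshared components requires every mixing matrix to have full column rank. We remove this requirement for exact data. First, we replace subspace intersection by polynomial interpolation. This gives a deterministic uniqueness condition and an algebraic algorithm that contain the earlier ones as special cases. Second, we study generic uniqueness when the shared columns lie in an irreducible cone that spans the ambient space and their number is at most its codimension. Under an explicit inequality on the sizes of the data sets, the shared factor is generically unique if and only if the equations outnumber the unknowns. An example shows that this inequality is close to optimal over the class of monomial constraints. We also obtain conditions for generalized canonical correlation analysis with rank-deficient mixing.**

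***Index Terms*—coupled decomposition, canonical correlation analysis, canonical polyadic decomposition, underdetermined mixture, monomial, uniqueness.**

## I. Introduction

Consider $N$ data sets, or views,

$$\mathbf X^{(n)}=[\mathbf M,\mathbf C^{(n)}]\mathbf S^{(n)T}\in\mathbb C^{I\times K_n},\qquad n\in\{1,\dots,N\}.\tag{1}$$

The matrix $\mathbf M\in\mathbb C^{I\times R}$ is shared and has full column rank, $\mathbf C^{(n)}\in\mathbb C^{I\times Q_n}$ is unstructured interference, and $\mathbf S^{(n)}\in\mathbb C^{K_n\times(R+Q_n)}$ is a mixing matrix. The columns of $\mathbf M$ lie in a known cone $\mathcal M$, defined by monomial equalities of degree $L\ge2$:

$$m_{\alpha_1}\cdots m_{\alpha_L}-m_{\beta_1}\cdots m_{\beta_L}=0.\tag{2}$$

The main example is Khatri–Rao structure, where $\mathcal M$ consists of the vectorized $J_1\times J_2$ matrices of rank at most one. Then (1) extends the canonical polyadic decomposition (CPD). Without constraints, (1) is the model of generalized canonical correlation analysis (GCCA).

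In array processing, $K_n$ is the number of sensors of array $n$. We ask when $\mathbf M$ can be recovered if $K_n<R+Q_n$. The ranges of the views then need not contain any column of $\mathbf M$, and their intersection may be zero.

### A. Overview of known uniqueness results

*1) Full column rank mixing:* For a matrix $\mathbf Y$ with rows $\mathbf y_1^T,\dots,\mathbf y_I^T$, let $\mathbf P(\mathbf Y)$ have one row $\bigotimes_l\mathbf y_{\alpha_l}^T-\bigotimes_l\mathbf y_{\beta_l}^T$ for each constraint (2). Thus $\mathbf Y\mathbf w\in\mathcal M$ if and only if $\mathbf P(\mathbf Y)\mathbf w^{\otimes L}=\mathbf 0$. Let $\pi_S$ be the space of vectorized symmetric tensors of order $L$.

*Theorem 1.1 ([1, Theorem 2.1]):* Suppose that all $\mathbf S^{(n)}$ and all $[\mathbf M,\mathbf C^{(n)}]$ have full column rank. Let $\mathbf Y$ be a basis matrix of $\bigcap_n\operatorname{range}(\mathbf X^{(n)})$. If

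$$\dim\big(\ker(\mathbf P(\mathbf Y))\cap\pi_S\big)=R,\tag{3}$$

then $\mathbf M$ is unique.

It is noted in [1] that the hypothesis on $\mathbf S^{(n)}$ is not necessary. The GCCA analysis [2] uses the same hypothesis and leaves its removal to future work. It is still imposed in the recent account [3].

*2) Structured vectors in a known subspace:* Generic guarantees for (3) were proved in [4] and improved for Khatri–Rao structure in [5]. Generic uniqueness in this setting follows from the trisecant lemma recalled below. These results start from a known subspace containing $\operatorname{range}(\mathbf M)$, which rank-deficient views do not directly supply.

*3) Other models:* Rank-deficient factors have been treated for the CPD without interference [6]. The coupled model of [7] allows unshared terms, but requires them to have low-rank CPDs. We know of no earlier uniqueness condition for (1) that covers rank-deficient mixing together with unstructured interference.

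### B. Contributions and organization

Section II extends Theorem 1.1 to arbitrary $\mathbf S^{(n)}$ and $\mathbf C^{(n)}$ (Theorem 2.1). Section III treats generic uniqueness.

In all generic statements we assume $Q_n<K_n$ and $R+Q_n<I$, since other views place no restriction on $\mathbf M$. Put

$$d_n=\min(R,K_n-Q_n),\qquad e_n=I-R-Q_n,\qquad \Delta=\sum_{n=1}^N d_ne_n,$$

$$\bar d=\max_n d_n,\qquad \bar e=\max\big(\{1\}\cup\{e_n:d_n<R\}\big).$$

Theorem 3.1 uses the following assumption.

**(A)** $\mathcal M$ is an irreducible algebraic cone of dimension $\delta+1\ge2$ that spans $\mathbb C^I$, and $R\le I-\delta-1$.

For Khatri–Rao structure, $\delta=J_1+J_2-2$ and the bound on $R$ reads $R\le(J_1-1)(J_2-1)$.

The views impose $\Delta$ equations on the $R\delta$ essential parameters of $\mathbf M$. Theorem 3.1 states that, under (A) and

$$\Delta\ge\bar d\,\delta+\bar e\,R,\tag{4}$$

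the matrix $\mathbf M$ is generically unique **if and only if** $\Delta>R\delta$.

Section IV gives the algorithm associated with Theorem 2.1. Appendix A proves the two rank lemmas used in Section III.

### C. Notation

Bold letters denote vectors and matrices, and $x_+=\max(x,0)$. A full column rank matrix $\mathbf M'\in\mathbb C^{I\times R}$ with columns in $\mathcal M$ is *admissible* if it occurs in a factorization (1) of the same data with the same sizes. Equivalently,

$$\operatorname{rank}[\mathbf X^{(n)},\mathbf M']\le R+Q_n\quad\text{for all }n.\tag{5}$$

We call $\mathbf M$ *unique* if every admissible matrix equals $\mathbf M$ up to column scaling and permutation.

For irreducible $\mathcal M$, a property is *generic* if it holds on a nonempty Zariski open set of parameters $\theta=(\mathbf M,\{\mathbf C^{(n)}\},\{\mathbf S^{(n)}\})$. Uniqueness defines a constructible set, so either it or its negation is generic.

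### D. Results used from the literature

**(F1)** Under (A), the span of $R$ generic vectors of $\mathcal M$ meets $\mathcal M$ only in the multiples of those vectors. This is the generalized trisecant lemma [8, Proposition 2.6], [9, Theorem 4.6.14].

**(F2)** Under (A), a generic subspace $W$ of codimension $\delta$ meets $\mathcal M$ in finitely many lines, and these lines span $W$. Each nonzero $\mathbf m\in W\cap\mathcal M$ is a smooth point of $\mathcal M$ with $W\cap T_{\mathbf m}\mathcal M=\mathbb C\mathbf m$. This combines Bertini's theorem with the nondegeneracy of general linear sections [10, Lectures 17–18].

**(F3)** For Khatri–Rao structure, (3) holds for $\mathbf Y=[\mathbf M,\mathbf C]$ with generic $\mathbf M$ and generic $\mathbf C\in\mathbb C^{I\times Q}$, provided $R+Q\le\frac12(J_1-1)(J_2-2)$ [5, Theorem 2.5]. The result is stated there over $\mathbb R$. As a generic rank statement it carries over to $\mathbb C$.

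## II. Multi-set factorizations with rank-deficient mixing

### A. A subspace interpolation approach

We first compute a subspace that contains the range of every admissible matrix. We then use the monomial structure inside that subspace.

*1) A chain of subspaces:* Fix distinct numbers $x_1,\dots,x_N\in\mathbb C$. Let $Z_k$ be the space of polynomials $\mathbf z(x)$ of degree at most $k$, with coefficients in $\mathbb C^I$, such that

$$\mathbf z(x_n)\in\operatorname{range}(\mathbf X^{(n)})\quad\text{for all }n.\tag{6}$$

Let $Y_k\subseteq\mathbb C^I$ consist of their coefficients of $x^k$. Multiplication by $x$ shows that

$$\bigcap_n\operatorname{range}(\mathbf X^{(n)})=Y_0\subseteq Y_1\subseteq\cdots.$$

Such chains of leading coefficients are familiar from the theory of minimal polynomial bases [11].

Define $t_n=R+Q_n-\operatorname{rank}(\mathbf X^{(n)})$ and $t=\sum_nt_n$. Let $\kappa\ge0$ be the least integer with

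$$\sum_{k=0}^{\kappa}\max(1,R-\dim Y_k)>t.\tag{7}$$

*2) Localization of the shared factor:* Let $U$ be the range of an admissible matrix. Define $Z_k(U)$ and $Y_k(U)$ as above, using only polynomials with coefficients in $U$. By (5), $U\cap\operatorname{range}(\mathbf X^{(n)})$ has codimension at most $t_n$ in $U$. Hence

$$\sum_{k=0}^\kappa\dim Y_k(U)=\dim Z_\kappa(U)\ge(\kappa+1)R-t.\tag{8}$$

Suppose that $U\not\subseteq Y_\kappa$. For $k\le\kappa$ we have $Y_k(U)\subseteq U\cap Y_k\ne U$, so

$$R-\dim Y_k(U)\ge\max(1,R-\dim Y_k).$$

Summing over $k$ and using (7) contradicts (8). Therefore $U\subseteq Y_\kappa$.

*3) Reduction to a CPD:* This step is the argument of [1]. Let $\mathbf Y$ be a basis matrix of $Y_\kappa$ and write $\mathbf M=\mathbf Y\mathbf W$. If (3) holds, the independent tensors $\mathbf w_r^{\otimes L}$ span the space in (3).

Any $\mathbf Y\mathbf w\in\mathcal M$ then satisfies $\mathbf w^{\otimes L}=\sum_rc_r\mathbf w_r^{\otimes L}$. A matrix unfolding of the right side has rank equal to the number of nonzero $c_r$, so at most one is nonzero. Thus every column of an admissible matrix is a multiple of a column of $\mathbf M$.

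Moreover, a basis of the space in (3) has the form

$$(\mathbf W\odot\cdots\odot\mathbf W)\mathbf F^T,\tag{9}$$

where $\odot$ is the Khatri–Rao product and $\mathbf F$ is nonsingular. This CPD has full column rank factors, so it can be computed by an eigenvalue decomposition [12]. We have proved the following theorem.

***Theorem 2.1:*** *Consider (1), where $\mathbf M$ has full column rank and its columns satisfy constraints of the form (2). Let $\mathbf C^{(n)}$ and $\mathbf S^{(n)}$ be arbitrary. Then $Y_\kappa$ contains the range of every admissible matrix. If a basis matrix $\mathbf Y$ of $Y_\kappa$ satisfies (3), then $\mathbf M$ is unique and can be computed from (9).*

Under the rank hypotheses of Theorem 1.1 we have $t=0$ and hence $\kappa=0$. In that case Theorem 2.1 is exactly Theorem 1.1.

### B. Checking the condition for generic factors

We need an interpolation count. Take generic subspaces of $\mathbb C^\rho$ with codimensions $c_1,\dots,c_N$, and let $c=\sum_nc_n$. The polynomials of degree at most $k$ that pass through these subspaces at $x_1,\dots,x_N$ form a space of dimension

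$$\big((k+1)\rho-c\big)_+.\tag{10}$$

Counting equations shows that (10) is a lower bound. It is attained by coordinate subspaces whose vanishing coordinates are assigned cyclically, since each coordinate must then vanish at $\lfloor c/\rho\rfloor$ or $\lceil c/\rho\rceil$ distinct nodes. Hence it is the generic value.

Let $U=\operatorname{range}(\mathbf M)$, and let $\mathbf C^{(n)}$ and $\mathbf S^{(n)}$ be generic. Then $t_n=R-d_n$. The range of $\mathbf X^{(n)}$ meets $U$ in a generic subspace of codimension $t_n$, and its image in $\mathbb C^I/U$ is generic of codimension $e_n$.

Put $e=\sum_ne_n$ and $k_0=\lceil t/R\rceil$, and assume $e\ge k_0(I-R)$. Applying (10) in $\mathbb C^I/U$ gives $Z_k=Z_k(U)$ for $k<k_0$. Applying it in $U$ then gives

$$\sum_{k<k_0}\dim Y_k=k_0R-t<R.$$

The terms of (7) with $k<k_0$ therefore sum to $t$, so $\kappa=k_0$.

Set $Q=((k_0+1)(I-R)-e)_+$. The same two applications of (10) give

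$$\dim Z_\kappa\le(\kappa+1)R-t+Q.$$

Counting equations in $U$ and in $\mathbb C^I$ gives the lower bounds $(\kappa+1)R-t$ and $(\kappa+1)I-t-e$. Hence equality holds, and $\dim Y_\kappa=R+Q$.

Finally, let $\mathbf T$ be nonsingular with $\mathbf T\mathbf M=\mathbf M$. Replacing each $\mathbf C^{(n)}$ by $\mathbf T\mathbf C^{(n)}$ replaces $Y_\kappa$ by $\mathbf TY_\kappa$. So every $(R+Q)$-dimensional subspace containing $U$ occurs as $Y_\kappa$. Condition (3) is open on the set where the $Z_k$ have their generic dimensions, so (F3) applies. This proves the next result.

***Proposition 2.2:*** *Let $\mathbf C^{(n)}$ and $\mathbf S^{(n)}$ be generic, and put $k_0=\lceil\sum_n(R-d_n)/R\rceil$. If $\sum_ne_n\ge k_0(I-R)$, then $\kappa=k_0$ and $\dim Y_\kappa=R+Q$, where*

$$Q=\Big((k_0+1)(I-R)-\sum_ne_n\Big)_+.$$

*If in addition $\mathbf M$ is a generic Khatri–Rao matrix and $R+Q\le\frac12(J_1-1)(J_2-2)$, then the condition of Theorem 2.1 holds.*

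## III. A necessary and sufficient generic condition

### A. A tangent space approach

Assume (A). The cone need not be defined by monomial equalities in this section.

*1) Normalization:* For a generic view with $d_n=R$, condition (5) says that $\operatorname{range}(\mathbf M')$ lies in a generic subspace of codimension $e_n$ containing $\operatorname{range}(\mathbf M)$. This subspace is an intersection of $e_n$ generic hyperplanes containing $\operatorname{range}(\mathbf M)$.

We may therefore replace the view by $e_n$ views with $I-1$ columns and $I-R-1$ unshared components each. This changes neither $\Delta$ nor $\bar d$. From now on, $d_n=K_n-Q_n$ and $\bar e=\max_ne_n$.

*2) Normal vectors:* Write $\mathbf S^{(n)}=[\mathbf A_n,\mathbf B_n]$, so that

$$\mathbf X^{(n)}=\mathbf M\mathbf A_n^T+\mathbf C^{(n)}\mathbf B_n^T.$$

Let $\Phi$ map $\theta$ to the data. Call $\theta$ *regular* if the columns of $\mathbf M$ are smooth points of $\mathcal M$ and all $[\mathbf M,\mathbf C^{(n)}]$ and $\mathbf B_n$ have full column rank.

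At a regular point, choose basis matrices $\mathbf N_n\in\mathbb C^{K_n\times d_n}$ of $\ker(\mathbf B_n^T)$ and $\mathbf H_n\in\mathbb C^{I\times e_n}$ of $\ker([\mathbf M,\mathbf C^{(n)}]^T)$. Put $\mathbf G_n=\mathbf A_n^T\mathbf N_n$, so that $\mathbf X^{(n)}\mathbf N_n=\mathbf M\mathbf G_n$. For fixed $\mathbf M$, every $\mathbf G_n\in\mathbb C^{R\times d_n}$ can occur, as can every full column rank $\mathbf H_n$ with $\mathbf H_n^T\mathbf M=\mathbf 0$.

Consider a functional $\sum_n\operatorname{tr}(\boldsymbol\Xi_n\dot{\mathbf X}^{(n)})$ on variations of the data. It annihilates all variations of $\mathbf A_n$, $\mathbf B_n$ and $\mathbf C^{(n)}$ exactly when

$$\boldsymbol\Xi_n=\mathbf N_n\mathbf V_n\mathbf H_n^T\quad\text{for some }\mathbf V_n\in\mathbb C^{d_n\times e_n}.$$

It also annihilates the variations of $\mathbf M$ exactly when, for each $r$, row $r$ of $\sum_n\mathbf G_n\mathbf V_n\mathbf H_n^T$ vanishes on $T_{\mathbf m_r}\mathcal M$. Restricting these rows to the $\delta$-dimensional spaces $T_{\mathbf m_r}\mathcal M/\mathbb C\mathbf m_r$ defines a linear map of $(\mathbf V_1,\dots,\mathbf V_N)$,

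$$\Psi_\theta:\mathbb C^\Delta\to\mathbb C^{R\delta}.$$

Thus $\ker\Psi_\theta$ is the annihilator of the image of $d\Phi_\theta$.

*3) Restrictions on admissible matrices:* We use the tangency argument that underlies Terracini's lemma and the identifiability results of [8], [13]. For generic $\theta$, the image of $d\Phi_\theta$ is the tangent space at $\Phi(\theta)$ to the closure of the image of $\Phi$.

Let $\mathbf X^{(n)}=\mathbf M'\mathbf A_n'^T+\mathbf C'^{(n)}\mathbf B_n'^T$ be any other factorization. Varying $\mathbf A_n'$ alone, or $\mathbf C'^{(n)}$ alone, produces lines through $\Phi(\theta)$ in the image of $\Phi$. Hence each element of $\ker\Psi_\theta$ satisfies $\boldsymbol\Xi_n\mathbf M'=\mathbf 0$ and $\mathbf B_n'^T\boldsymbol\Xi_n=\mathbf 0$. The second identity gives

$$\mathbf M\mathbf G_n\mathbf V_n\mathbf H_n^T=\mathbf X^{(n)}\boldsymbol\Xi_n=\mathbf M'\mathbf A_n'^T\boldsymbol\Xi_n.$$

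Consequently, for all $(\mathbf V_n)\in\ker\Psi_\theta$ and all $n$,

$$\mathbf V_n\mathbf H_n^T\mathbf M'=\mathbf 0,\qquad \operatorname{range}(\mathbf M\mathbf G_n\mathbf V_n)\subseteq\operatorname{range}(\mathbf M').\tag{11}$$

On the open set of regular points where $\Psi_\theta$ is surjective, its kernels form a vector bundle. Lower bounds on ranks attained by kernel elements at one such point therefore hold generically. It remains to find one good point.

For this purpose fix $W$ as in (F2). Since $\dim W\ge R+1$, we can choose independent $\mathbf m_1,\dots,\mathbf m_{R+1}\in W\cap\mathcal M$. Let $\boldsymbol\Pi\in\mathbb C^{\delta\times I}$ have kernel $W$. It maps each $T_{\mathbf m_r}\mathcal M/\mathbb C\mathbf m_r$ isomorphically onto $\mathbb C^\delta$.

*4) Uniqueness when $\bar e\le\delta$:* Assume (4) and $\Delta>R\delta$. Take $\mathbf M=[\mathbf m_1,\dots,\mathbf m_R]$ and $\mathbf H_n=\boldsymbol\Pi^T\mathbf E_n$, with generic $\mathbf G_n$ and generic $\mathbf E_n\in\mathbb C^{\delta\times e_n}$. Then $\Psi_\theta$ is identified with

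$$\Lambda(\mathbf V_1,\dots,\mathbf V_N)=\sum_n\mathbf G_n\mathbf V_n\mathbf E_n^T.\tag{12}$$

By Lemma A.1, this map is surjective and has a kernel element in which every $\mathbf V_n$ has rank $\min(d_n,e_n)$. The same then holds for generic $\theta$, and (11) gives

$$\begin{cases}\operatorname{range}(\mathbf M\mathbf G_n)\subseteq\operatorname{range}(\mathbf M')&\text{if }d_n<e_n,\\ \mathbf H_n^T\mathbf M'=\mathbf 0&\text{if }d_n\ge e_n.\end{cases}$$

At least one of the inequalities

$$\sum_{n:\,d_n<e_n}d_n\ge R,\qquad \sum_{n:\,d_n\ge e_n}e_n>\delta$$

holds, since otherwise $\Delta\le\bar e(R-1)+\bar d\delta$, contrary to (4). Let $U=\operatorname{range}(\mathbf M)$.

If the first inequality holds, the corresponding generic $\mathbf G_n$ together span $\mathbb C^R$. Thus $U\subseteq\operatorname{range}(\mathbf M')$.

If the second holds, intersect the corresponding spaces $\ker(\mathbf H_n^T)$. Modulo $U$, the result is a generic subspace of $\mathbb C^I/U$ of codimension at least $\delta+1$. The image of $\mathcal M$ in $\mathbb C^I/U$ is a cone of dimension at most $\delta+1$, so it meets this subspace only at zero. Thus $\operatorname{range}(\mathbf M')\subseteq U$.

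In either case the ranges are equal, and (F1) shows that $\mathbf M$ is unique.

*5) Uniqueness when $\bar e>\delta$:* Assume (4) and again take $\mathbf M=[\mathbf m_1,\dots,\mathbf m_R]$. Let $\boldsymbol\Pi'\in\mathbb C^{(\delta+1)\times I}$ have as kernel a hyperplane of $W$ containing these columns. By Lemma A.2 with $h=\delta+1$, there are $\mathbf G_n$ and $\mathbf E_n\in\mathbb C^{(\delta+1)\times e_n}$ for which (12) is surjective.

Choose $\mathbf H_n$ so that its range contains that of $\boldsymbol\Pi'^T\mathbf E_n$. The sums $\sum_n\mathbf G_n\mathbf V_n\mathbf H_n^T$ then include every $\mathbf F\boldsymbol\Pi'$ with $\mathbf F\in\mathbb C^{R\times(\delta+1)}$. In particular, $\Psi_\theta$ is surjective.

For each $r$, choose $\mathbf F\ne\mathbf 0$ supported on row $r$, with that row annihilating the hyperplane $\boldsymbol\Pi'T_{\mathbf m_r}\mathcal M$. The corresponding $(\mathbf V_n)$ lies in $\ker\Psi_\theta$, and $\sum_n\operatorname{range}(\mathbf G_n\mathbf V_n)$ contains the $r$-th unit vector.

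So the ranges of the $\mathbf G_n\mathbf V_n$, taken over all kernel elements, span $\mathbb C^R$. This persists for generic $\theta$. Now (11) and (F1) show that $\mathbf M$ is unique.

*6) Nonuniqueness when $\Delta<R\delta$:* At a regular point, $[\mathbf X^{(n)},\mathbf M]$ has rank $R+Q_n$. For $\mathbf M'$ near $\mathbf M$, condition (5) is the vanishing of an $e_n\times d_n$ Schur complement for each $n$. The admissible matrices therefore form a set of dimension at least $R(\delta+1)-\Delta>R$. Column scalings account for only $R$ dimensions, so $\mathbf M$ is not unique.

*7) Nonuniqueness when $\Delta=R\delta$ and (4) holds:* Here $\bar e<\delta$, and (12) is generically bijective by Lemma A.1. Put

$$\mathbf M=[\mathbf m_1,\dots,\mathbf m_R],\qquad\mathbf M'=[\mathbf m_2,\dots,\mathbf m_{R+1}].$$

Take $\mathbf H_n=\boldsymbol\Pi^T\mathbf E_n$ with generic $\mathbf E_n$, and take generic $\mathbf F_n\in\mathbb C^{I\times(R-d_n)}$. Let $\mathbf X^{(n)}$ be a basis matrix of $\ker([\mathbf H_n,\mathbf F_n]^T)$, which has dimension $K_n$. Then

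$$\operatorname{range}(\mathbf X^{(n)})\cap\operatorname{range}(\mathbf M)=\mathbf M\ker(\mathbf F_n^T\mathbf M),$$

$$\operatorname{range}(\mathbf X^{(n)})+\operatorname{range}(\mathbf M)=\ker(\mathbf H_n^T).$$

These data thus come from a regular $\theta$ with shared factor $\mathbf M$, and $\operatorname{range}(\mathbf G_n)=\ker(\mathbf F_n^T\mathbf M)$ is generic. The same argument gives a regular $\theta'$ with shared factor $\mathbf M'$ and the same data.

The map $\Psi_{\theta'}$ is bijective, so $\Phi$ is a submersion at $\theta'$. Every parameter close to $\theta$ therefore has a second admissible matrix close to $\mathbf M'$. Uniqueness fails on a Euclidean open set, and hence it fails generically.

### B. Summary

Steps 1–7 prove the following theorem.

***Theorem 3.1:*** *Consider (1) under assumption (A), with $Q_n<K_n$ and $R+Q_n<I$ for all $n$.*

1. *If $\Delta<R\delta$, then $\mathbf M$ is generically not unique.*
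2. *If $\Delta\ge\bar d\delta+\bar eR$, then $\mathbf M$ is generically unique if and only if $\Delta>R\delta$.*

*In particular, whenever $\bar d/R+\bar e/\delta\le1$,*

$$\mathbf M\text{ is generically unique}\iff\sum_{n=1}^Nd_ne_n>R\delta.$$

If every $\mathbf S^{(n)}$ has full column rank, then $\bar d=R$ and $\bar e=1$. Condition (4) becomes $\sum_ne_n>\delta$, which is the bound given by the trisecant lemma. The new cases are those with rank-deficient views.

The proof also applies to GCCA. Put $\delta=I-R$, regard the rows defining $\Psi_\theta$ as functionals on $\mathbb C^I/U$, and let $\boldsymbol\Pi$ have kernel $U$. Then $\bar e\le\delta$, and Steps 1–4 give equality of ranges. In the second case of Step 4 the intersection is simply $U$. Step 6 gives an admissible set of dimension at least $RI-\Delta$, whereas changes of basis account for $R^2$.

***Corollary 3.2:*** *Let $\mathbf M$ be unconstrained, with $Q_n<K_n$ and $R+Q_n<I$ for all $n$. If $\Delta>R(I-R)$ and $\Delta\ge\bar d(I-R)+\bar eR$, then $\operatorname{range}(\mathbf M)$ is generically determined by the data. If $\Delta<R(I-R)$, it is not.*

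### C. Illustrative examples

*1) Fewer sensors suffice:* Take generic Khatri–Rao structure with $J_1=J_2=10$, $R=30$, $N=10$ and $Q_n=20$. Theorem 1.1 requires $K_n\ge50$.

For $K_n=32$, Proposition 2.2 gives $\kappa=6$ and $Q=0$. Hence $\mathbf M$ can be computed algebraically, although the ranges of the views intersect in zero. For $K_n=24$, we have $\Delta=2000$, $\bar d\delta+\bar eR=1572$ and $R\delta=540$. So $\mathbf M$ is still unique by Theorem 3.1.

*2) The least number of views:* If $\bar e\le\delta$, then $\bar d\delta+\bar eR\le R\delta+\bar d\bar e$. For equally sized views with $\bar e\le\delta$, Theorem 3.1 thus determines the least number of views to within one. Table I gives an example. Theorem 1.1 can apply only to its last column.

| $K_n$ | 66 | 67 | 68 | 69 | 70 | 71 | 72 | 73 | 74 | 75 |
|---|---|---|---|---|---|---|---|---|---|---|
| least $N$ | 27 | 14 | 9 | 7 | 6 | 5 | 4 or 5 | 4 | 3 or 4 | 3 |

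TABLE I. Least number of views for generic uniqueness under Khatri–Rao structure, with $J_1=J_2=9$, $R=10$ and $Q_n=65$.

*3) Condition (4) is close to optimal:* Let $\delta\ge3$, $R\ge2$ and $I\ge R+\delta+1$. Impose the Vandermonde constraints $m_im_{j+1}=m_{i+1}m_j$ on the first $I-\delta+1$ entries, and leave the last $\delta-1$ entries free. Then (A) holds.

Fix $1\le\bar d\le R$ and $1\le\bar e\le I-R$. Take $\delta-2$ generic views with $(d_n,e_n)=(\bar d,1)$ and $R-1$ generic views with $(d_n,e_n)=(1,\bar e)$.

There is $\mathbf z\ne\mathbf 0$, supported on the free entries, with $\mathbf H_n^T\mathbf z=0$ for the first group. There is $\mathbf f\ne\mathbf 0$ with $\mathbf f^T\mathbf G_n=0$ for the second group. The matrix $\mathbf M'=\mathbf M+\varepsilon\mathbf z\mathbf f^T$ has columns in $\mathcal M$. It satisfies $\mathbf H_n^T\mathbf M'=\mathbf 0$ in the first group and $\mathbf M'\mathbf G_n=\mathbf M\mathbf G_n$ in the second.

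By (5), $\mathbf M'$ is admissible for small $\varepsilon$. Uniqueness thus fails with

$$\Delta=\bar d\delta+\bar eR-(2\bar d+\bar e).$$

For $\bar d=R$ and $\bar e=\delta$ this equals $2R\delta-2R-\delta$, which exceeds $R\delta$ when both are large. So the right side of (4) cannot be lowered by $2\bar d+\bar e$, even for quadratic monomial constraints.

## IV. Algorithm

Algorithm 1 is the constructive form of Theorem 2.1.

> **Algorithm 1** Subspace interpolation for the factorization (1).
>
> **Input:** $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$, $R$, $Q_1,\dots,Q_N$.
>
> 1. Choose distinct nodes $x_n$ and compute $t$.
> 2. Compute $Y_0,Y_1,\dots$ from the linear systems (6) until (7) holds.
> 3. Take a basis matrix $\mathbf Y$ of $Y_\kappa$ and check (3).
> 4. Obtain $\mathbf W$ from the CPD (9).
>
> **Output:** $\mathbf M=\mathbf Y\mathbf W$.

The polynomials $\mathbf v\prod_n(x-x_n)$ show that $Y_k=\mathbb C^I$ for $k\ge N$. Step 2 therefore involves at most $N$ linear systems, each with at most $NI$ unknowns. For fixed $L$, the algorithm uses an eigenvalue decomposition and a number of arithmetic operations polynomial in the input size. A successful check in Step 3 certifies uniqueness for the given exact data.

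## V. Conclusion

The shared factor of a multi-set factorization can be identified without full column rank mixing. Polynomial interpolation extends the deterministic condition of [1] and keeps it constructive. Under (A) and (4), the parameter count is the exact threshold for generic uniqueness.

Theorem 3.1 does not cover finite alphabet or constant modulus constraints, and it leaves the range $R\delta\le\Delta<\bar d\delta+\bar eR$ undecided. We have not shown that $\mathbf M$ can be computed efficiently throughout the uniqueness range, nor analyzed the effect of noise.

## Appendix A
## Sums of generic Kronecker-structured maps

In this appendix $d_n\le\bar d$ and $e_n\le\bar e$ are arbitrary positive integers, and $\Delta=\sum_nd_ne_n$. For $\mathbf G_n\in\mathbb C^{R\times d_n}$ and $\mathbf E_n\in\mathbb C^{h\times e_n}$, formula (12) defines

$$\Lambda:\bigoplus_n\mathbb C^{d_n\times e_n}\to\mathbb C^{R\times h}.$$

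The dual of its cokernel is a space of homomorphisms between representations of a star-shaped quiver. Schofield [14] gave a recursion for the generic dimension of such spaces, and we borrow his idea of studying the ranks of a general element. We need a closed-form condition and a statement about the kernel, so we give a direct proof.

***Lemma A.1:*** *Suppose that $d_n\le R$ and $e_n\le h$ for all $n$, and that $\Delta\ge\max(Rh,\bar dh+\bar eR)$. Then $\Lambda$ is generically surjective. If $\Delta>Rh$, its kernel generically contains an element with $\operatorname{rank}(\mathbf V_n)=\min(d_n,e_n)$ for all $n$.*

*Proof:* If $\Lambda$ is generically injective, then $\Delta=Rh$ and we are done. Assume otherwise.

Consider the open set where all $\mathbf G_n$ and $\mathbf E_n$ have full column rank and $\Lambda$ has maximal rank. Over this set the kernels form a vector bundle $\mathcal K$, which is irreducible. For a point of $\mathcal K$, put

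$$A=\sum_n\operatorname{range}(\mathbf G_n\mathbf V_n),\qquad B=\sum_n\operatorname{range}(\mathbf E_n\mathbf V_n^T).$$

Choose a point at which $a=\dim A$, $b=\dim B$ and all $s_n=\operatorname{rank}(\mathbf V_n)$ are simultaneously maximal. Set

$$p=R-a,\qquad q=h-b,\qquad u_n=d_n-s_n,\qquad v_n=e_n-s_n.$$

*1) First-order variation:* The tangent space at $\mathbf V_n$ to the matrices of rank $s_n$ is

$$T_n=\operatorname{range}(\mathbf V_n)\otimes\mathbb C^{e_n}+\mathbb C^{d_n}\otimes\operatorname{range}(\mathbf V_n^T).$$

Put $T=\bigoplus_nT_n$ and $D=A\otimes\mathbb C^h+\mathbb C^R\otimes B$. Clearly $\Lambda(T)\subseteq D$.

The ranks $s_n$ are locally constant along every curve in $\mathcal K$ through our point, so $\dot{\mathbf V}_n\in T_n$. Curves within the fiber show that $\ker\Lambda\subseteq T$.

Every direction $(\dot{\mathbf G}_n,\dot{\mathbf E}_n)$ lifts to a curve in $\mathcal K$. Differentiating the kernel equation gives

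$$\Lambda(\dot{\mathbf V})=-\sum_n\big(\dot{\mathbf G}_n\mathbf V_n\mathbf E_n^T+\mathbf G_n\mathbf V_n\dot{\mathbf E}_n^T\big).$$

The right side ranges over all of $D$. Hence $\Lambda(T)=D$, and $\Lambda$ induces an injection

$$\bigoplus_n\mathbb C^{u_n}\otimes\mathbb C^{v_n}\hookrightarrow(\mathbb C^R/A)\otimes(\mathbb C^h/B).\tag{13}$$

If $pq=0$, then $D=\mathbb C^{R\times h}$ and all $u_nv_n=0$, which proves the lemma. We assume $pq>0$ and derive a contradiction.

*2) Four inequalities:* On each summand, (13) is a tensor product of linear maps. So $u_nv_n>0$ implies $u_n\le p$ and $v_n\le q$. Put

$$\alpha_n=\min(1,u_n/p),\qquad\beta_n=\min(1,v_n/q).$$

Then $u_n\beta_n=p\alpha_n\beta_n$, $v_n\alpha_n=q\alpha_n\beta_n$ and $u_nv_n=pq\alpha_n\beta_n$. We claim that

$$\sum_n\alpha_n\beta_n\le1,\qquad\sum_ns_n\alpha_n\ge b,\qquad\sum_ns_n\beta_n\ge a,\qquad\sum_ns_n\le a+b.\tag{14}$$

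The first inequality follows from (13). For the second, reduce $\Lambda(T)=D$ modulo $A\otimes\mathbb C^h$. The image of $D$ has dimension $pb$, and that of $T_n$ has dimension at most $s_n\min(u_n,p)$. The third inequality is symmetric.

For the fourth, write $\mathbf V_n=\mathbf L_n\mathbf R_n^T$ with factors of full column rank $s_n$. Put

$$\mathbf L=[\mathbf G_1\mathbf L_1,\dots,\mathbf G_N\mathbf L_N],\qquad\mathbf R=[\mathbf E_1\mathbf R_1,\dots,\mathbf E_N\mathbf R_N].$$

These matrices have ranks $a$ and $b$, and $\mathbf L\mathbf R^T=\mathbf 0$. If $\sum_ns_n>a+b$, there is $\mathbf y\in\ker(\mathbf R)$ outside $\operatorname{range}(\mathbf L^T)$. Since $p>0$, there is also $\mathbf x\notin A$.

For $\varepsilon\ne0$, the matrix $\mathbf L+\varepsilon\mathbf x\mathbf y^T$ has rank $a+1$, and its product with $\mathbf R^T$ is still zero. For small $\varepsilon$ it arises from a small change of the $\mathbf G_n$, because each $\mathbf L_n$ has a left inverse. This contradicts the maximality of $a$ and proves (14).

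*3) An upper bound on $\Delta$:* Define $\tau=(\bar ep+\bar dq-pq)/(p+q)$, so that

$$1-\frac{\bar d-s}{p}-\frac{\bar e-s}{q}=\frac{p+q}{pq}(s-\tau).\tag{15}$$

By (14), $\sum_ns_n(1-\alpha_n-\beta_n)\le0$. Hence some $n$ has $s_n>0$ and $\alpha_n+\beta_n\ge1$. For this $n$, (15) gives $\tau\ge s_n>0$. Put

$$\sigma=\min(\tau,\bar d,\bar e),\qquad\lambda=\bar d\bar e/\sigma\ge\max(\bar d,\bar e),$$

$$\varphi_n=\bar ed_n\beta_n+\bar de_n\alpha_n+\lambda s_n(1-\alpha_n-\beta_n)-d_ne_n.$$

Using (14), we obtain

$$\begin{aligned}\Delta+\sum_n\varphi_n={}&(\bar ep+\bar dq)\sum_n\alpha_n\beta_n+\lambda\sum_ns_n\\&-(\lambda-\bar d)\sum_ns_n\alpha_n-(\lambda-\bar e)\sum_ns_n\beta_n\\ \le{}&\ \bar eR+\bar dh.\end{aligned}\tag{16}$$

We show that every $\varphi_n\ge0$. If $u_n>p$, then $\alpha_n=1$ and $\beta_n=0$, so $\varphi_n=(\bar d-d_n)e_n\ge0$. The case $v_n>q$ is symmetric.

Otherwise, drop the index $n$. We have $d=s+p\alpha$ and $e=s+q\beta$, so $\varphi=f(s,\alpha,\beta)$, where

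$$f=\bar e(s+p\alpha)\beta+\bar d(s+q\beta)\alpha+\lambda s(1-\alpha-\beta)-(s+p\alpha)(s+q\beta).$$

This function is concave in $s$ and affine in each of $\alpha$ and $\beta$. The value $s$ lies in $[0,\hat s]$, where $\hat s=\min(\bar d-p\alpha,\bar e-q\beta)$. At the left endpoint,

$$f(0,\alpha,\beta)=(p+q)\tau\alpha\beta\ge0.\tag{17}$$

For the right endpoint, assume by symmetry that $\hat s=\bar d-p\alpha$. Then $\beta\in[0,\hat\beta]$ with $\hat\beta=(\bar e-\hat s)/q$, and

$$f(\hat s,\alpha,0)=(1-\alpha)\hat s(\lambda-\bar d)\ge0,\tag{18}$$

$$f(\hat s,\alpha,\hat\beta)=\lambda\frac{p+q}{pq}(\hat s-\tau)(\hat s-\sigma)\ge0.\tag{19}$$

Inequality (19) holds because either $\sigma=\tau$ or $\hat s\le\sigma<\tau$. Hence $f(\hat s,\alpha,\beta)\ge0$, and concavity gives $\varphi\ge0$.

*4) The case of equality:* By hypothesis $\Delta\ge\bar eR+\bar dh$. So all $\varphi_n$ vanish, equality holds in (16), and $\sum_n\alpha_n\beta_n=1$. In particular (13) is bijective, so $\Lambda$ is surjective.

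Consider any index with $\alpha\beta>0$, again with $\hat s=\bar d-p\alpha$ by symmetry. Then (17) is strict, so $\varphi=0$ forces $s=\hat s$. Since $\beta>0$, it also forces equality in (19).

As $\hat s<\min(\bar d,\bar e)$, we get $\hat s=\sigma=\tau$. Thus $\lambda>\max(\bar d,\bar e)$, and (15) gives $\alpha+\hat\beta=1$. Now (18) is strict, so $\beta=\hat\beta$. All indices with $\alpha_n\beta_n>0$ therefore satisfy

$$s_n=\tau,\qquad\alpha_n=\alpha_*=\frac{\bar d-\tau}{p},\qquad\beta_n=\beta_*=\frac{\bar e-\tau}{q},\qquad\alpha_*+\beta_*=1.$$

Since $\lambda>\bar e$, equality in (16) also gives

$$a=\sum_ns_n\beta_n\ge\frac{\tau}{\alpha_*}\sum_n\alpha_n\beta_n=\frac{\tau}{\alpha_*}.$$

Hence $R=a+p\ge\bar d/\alpha_*$, and likewise $h\ge\bar e/\beta_*$. It follows that $\Delta=\bar dh+\bar eR\le Rh$. The surjective map $\Lambda$ is then injective, contrary to our assumption. ∎

***Lemma A.2:*** *Let $R\ge1$ and $1\le h\le\bar e$. If $\Delta\ge\bar d(h-1)+\bar eR$, then $\Lambda$ is generically surjective. Here $d_n>R$ and $e_n>h$ are allowed.*

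*Proof:* It suffices to find one surjective instance. We use induction on $R+h$, with $\bar d$ and $\bar e$ fixed.

If some $d_n\ge R$, that block can cover $\mathbb C^R\otimes\operatorname{range}(\mathbf E_n)$. We are done if $e_n\ge h$. Otherwise, remove the block and pass to the quotient, replacing $h$ by $h-e_n$. The hypothesis persists because $\Delta$ decreases by at most $\bar de_n$.

If some $e_n\ge h$ and $d_n<R$, remove that block and replace $R$ by $R-d_n$ in the same way. Here $\Delta$ decreases by at most $\bar ed_n$.

In the remaining case, all $d_n\le d':=\min(\bar d,R)$ and all $e_n\le h-1\le\bar e-1$. Moreover,

$$\Delta\ge d'(h-1)+R+(\bar e-1)R\ge d'h+(\bar e-1)R,\qquad\Delta\ge\bar eR\ge Rh.$$

Lemma A.1 applies with the bounds $d'$ and $\bar e-1$. ∎
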